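# Randomized MeanFlow Splitting: One-Evaluation Stochastic Transitions of Optimal Order 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement fine-tuning of a MeanFlow policy needs a stochastic transition that is cheap, has an explicit likelihood ratio, and follows the marginal-preserving flow SDE. MeanFlow-SDE uses one network evaluation and has residual $O(h^{3/2-\epsilon})$ on an interval of length $h$. We introduce **Randomized MeanFlow Splitting (RMS)**, which divides the noise at random into two parts, added before and after a single MeanFlow evaluation. RMS has a Gaussian likelihood ratio and preserves the marginals exactly. Its transition kernel is within $O(d^2h^{5/2})$ of the SDE kernel in Wasserstein distance, on average over the starting state. This holds on compact time intervals in $(0,1)$ for **every** data distribution on $\mathbb R^d$, with a constant independent of that distribution. For smooth fields, the order $5/2$ holds from each starting state. We also show that this exponent is optimal in dimension $d\ge3$: no one-evaluation sampler improves it, whatever its query rule or post-processing.

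## 1 Introduction

MeanFlow (Geng et al., 2025) learns the average velocity of a generative flow, so that one evaluation transports a sample across a finite interval. Policy-gradient methods need this transport to be random. The usual reference process is the flow SDE of Liu et al. (2025), which has the same marginals as the deterministic flow.

The MRFT paper (Anonymous, 2026) connects the two. Its Theorem 1 replaces the velocity integral along the stochastic trajectory by one MeanFlow evaluation, with pathwise error $O(h^{3/2-\epsilon})$. The resulting Gaussian transition, MeanFlow-SDE, inherits this residual and preserves the marginals only approximately. Tighter residual bounds are left there as future work. We ask: *How accurately can one MeanFlow evaluation reproduce a transition of the flow SDE?*

A policy is determined by its transition laws, so we compare those laws and allow any coupling of the noise. This freedom alone does not help, because isotropic Gaussian transitions remain limited to order $3/2$. The gain comes from a different transition, which can be viewed as a centered perturbation of the clock that drives the SDE drift.

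Our contributions are the following:

- We construct **RMS** and prove Wasserstein error $O(h^{5/2})$ and Hellinger error $O(h^2)$. The bounds are non-asymptotic and need no assumption on the data (Theorem 1).
- We deduce an almost-sure residual $O(h^{5/2-\epsilon})$ under a suitable coupling, and a bound for the law of the whole sampling path (Corollaries 1 and 2).
- We prove that **both exponents are optimal among all one-evaluation samplers** for $d\ge3$, even for rectified flows of smooth data (Theorem 2).

## 2 Related Work

### 2.1 Stochastic Transitions for Flow-Based Policies

Flow-GRPO (Liu et al., 2025) applies Euler–Maruyama to the flow SDE. Precise (Zou et al., 2026) solves that SDE with the posterior mean frozen. Flow-Map GRPO (Li et al., 2026) gives a local anchor step with $L^2$ error of order $3/2$ and an endpoint anchor that preserves marginals exactly. It also shows that exact SDE transitions need not be Gaussian. Like MeanFlow-SDE, all of these use isotropic Gaussian transitions. Itô maps (Pan et al., 2026) and strong stochastic flow maps (McCallum et al., 2026) instead train a network for the stochastic dynamics.

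Alternating deterministic transport with forward noising is an established device, used by Karras et al. (2022), in Restart (Xu et al., 2023), and in $\gamma$-sampling (Kim et al., 2024). RMS takes its marginal preservation from this device. Our contribution is the random allocation of the noise and the resulting accuracy of the conditional law.

### 2.2 Higher-Order and Randomized SDE Solvers

Foster, dos Reis and Strange (2024) obtain local strong error $O(h^2)$ for smooth additive-noise SDEs by splitting, with two drift evaluations. Randomizing the evaluation time is the idea behind the randomized midpoint method (Shen & Lee, 2019); see Zhang et al. (2025) for diffusion models and Chen et al. (2026) for Langevin sampling. Kandasamy & Nagaraj (2024) and Srinivasan & Nagaraj (2025) exploit the fact that Gaussian noise absorbs a centered perturbation to second order in law. We use both ideas. These midpoint methods take about two drift evaluations per step and do not preserve marginals exactly.

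Xun & Price (2026) bound from below the number of score queries needed for diffusion sampling. Our lower bound concerns the order attainable with one flow-map query.

## 3 Preliminaries

**Rectified Flow.** Let $\mu$ be a probability measure on $\mathbb R^d$, and let $X\sim\mu$ and $\xi\sim\mathcal N(0,I)$ be independent. Write $p_\tau$ for the law of $(1-\tau)X+\tau\xi$. The velocity field is $v(x,\tau)=\mathbb E[\xi-X\mid(1-\tau)X+\tau\xi=x]$.

**Flow SDE.** The reverse-time equation

$$
\mathrm dx_\tau=\Big[v+\frac{\sigma_\tau^2}{2\tau}\big(x_\tau+(1-\tau)v\big)\Big]\mathrm d\tau+\sigma_\tau\,\mathrm d\bar W_\tau \tag{1}
$$

has marginals $p_\tau$. For $0\le r<t<1$, put $h=t-r$ and let $K_x$ be the law of $x_r$ given $x_t=x$. We assume that $\sigma$ is deterministic and measurable, with $\sigma_\tau^2/\tau$ bounded on $(0,\bar t\,]$ for each $\bar t<1$. The *standard schedule* is $\sigma_\tau=a\sqrt{\tau/(1-\tau)}$ with $a>0$.

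**MeanFlow.** The field $u(x,r,t)$ is the average of $v$ between times $r$ and $t$ along the deterministic trajectory through $(x,t)$. The flow map is $x\mapsto x-(t-r)u(x,r,t)$. As in the MRFT analysis, our results concern the exact field.

**Distances.** We write $W_q$ for the Wasserstein distance and $\mathsf H(P,Q)^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$ for the squared Hellinger distance. Total variation is at most $\mathsf H$.

## 4 Method

Section 4.1 constructs the transition and states its accuracy. Section 4.2 treats likelihoods and sampling paths.

### 4.1 From the Flow SDE to a Randomized Splitting

Introduce the noise level, rescaled state and rescaled field

$$
s_\tau=\frac{\tau^2}{(1-\tau)^2},\qquad y=\frac{x}{1-\tau},\qquad F(y,s_\tau)=-\frac{1-\tau}{2\tau}\big(x+(1-\tau)v(x,\tau)\big).
$$

At level $\ell$, the marginal of $y$ is $\pi_\ell=\mu*\mathcal N(0,\ell I)$. Tweedie's formula gives $F=\frac12\nabla\log\pi_\ell$, and the deterministic flow is $\mathrm dy/\mathrm d\ell=-F$. Define

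$$
\Lambda_\tau=\int_\tau^t\frac{\sigma_{\tau'}^2}{(1-\tau')^2}\,\mathrm d\tau',\qquad \Lambda=\Lambda_r,\qquad M=s_t-s_r+\Lambda .
$$

For $t\le\bar t<1$ we have $M\le Cth$. Use the clock $\theta=(s_t-s_\tau+\Lambda_\tau)/M\in[0,1]$ and set $V_\theta=\Lambda_\tau$. Then Eq. 1 becomes

$$
\mathrm dY_\theta=M\,F(Y_\theta,\,s_t+V_\theta-M\theta)\,\mathrm d\theta+\mathrm dN_\theta, \tag{2}
$$

where $N$ is a Gaussian martingale with covariance $V_\theta I$.

Draw a random number $\alpha_0\in[0,\Lambda]$ satisfying

$$
\mathbb E\alpha_0=\int_0^1V_\theta\,\mathrm d\theta,\qquad \mathbb E\alpha_0^2=\int_0^1V_\theta^2\,\mathrm d\theta. \tag{3}
$$

Evaluating $V$ at a uniform time always works. For the standard schedule, $\Lambda=\frac{a^2}2(s_t-s_r)$ and $V_\theta=\Lambda\theta$, so **one fair coin** suffices:

$$
\alpha_0=\Big(\frac12\pm\frac{\sqrt3}6\Big)\Lambda .
$$

Set $\beta=\min(\Lambda-\alpha_0,\,s_r/2)$ and $\alpha=\Lambda-\beta$. If $M\le s_t/2$, then $s_r-\Lambda=s_t-M\ge s_r/2$, and hence $\alpha=\alpha_0$. Define times $t^+$ and $r^-$ by $s_{t^+}=s_t+\alpha$ and $s_{r^-}=s_r-\beta$. With independent standard Gaussians $\xi_1,\xi_2$, the *RMS transition* is

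$$
\boxed{\begin{aligned}
x^+&=(1-t^+)\Big(\frac{x_t}{1-t}+\sqrt\alpha\,\xi_1\Big),\\
\hat x_r&=\frac{1-r}{1-r^-}\Big(x^+-(t^+-r^-)\,u(x^+,r^-,t^+)\Big)+(1-r)\sqrt\beta\,\xi_2 .
\end{aligned}} \tag{4}
$$

In the variable $y$, it adds noise of variance $\alpha$, follows the flow down by $M$ in level, and adds noise of variance $\beta$. Let $\hat K_x$ be the law of $\hat x_r$ given $x_t=x$.

Part (c) below refers to *regular families* of fields, meaning families with common smoothness bounds (Definition 1 in Appendix A).

**Theorem 1 (Order 5/2 with One Evaluation).** *Let $2\le q<\infty$.*

*(a) For every $\mu$ and all $0<r<t<1$, if $x_t\sim p_t$ then $\hat x_r\sim p_r$.*

*(b) For every $\mu$, if $M\le s_t/2$, then*

$$
\Big(\mathbb E_{x\sim p_t}W_q(\hat K_x,K_x)^q\Big)^{1/q}\le C_q\,\frac{d^2M^{5/2}}{s_t^2},\qquad
\Big(\mathbb E_{x\sim p_t}\mathsf H(\hat K_x,K_x)^2\Big)^{1/2}\le C\,\frac{d^2M^2}{s_t^2}. \tag{5}
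$$

*Here $C_q$ depends only on $q$, and $C$ is absolute.*

*(c) For every regular family, $x\in\mathbb R^d$ and $\bar t<1$,*

$$
W_q(\hat K_x,K_x)=O(h^{5/2})
$$

*uniformly over the family and over $0\le r<t\le\bar t$. If also $M\le s_t/2$, then $\mathsf H(\hat K_x,K_x)=O(h^2)$ uniformly.*

The proof occupies Appendices B–E. The theorem gives the following counterpart of the MeanFlow-SDE residual.

**Corollary 1 (Pathwise Residual).** *Fix any $\mu$, a compact interval in $(0,1)$, a trajectory of Eq. 1 with marginals $p_\tau$, and $\epsilon>0$. For each $n$, divide the interval into $n$ cells of equal length $h$. On an extension of the probability space, every cell $[r,t]$ carries a draw $\hat x_r\sim\hat K_{x_t}$ such that, almost surely,*

$$
x_r=\hat x_r+O(h^{5/2-\epsilon})\qquad\text{uniformly over the cells as }n\to\infty .
$$

The corollary uses an optimal coupling. Unlike the MRFT residual, it does not identify the sampler's noise with the Brownian increments of Eq. 1. Running the sampler does not require the coupling.

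### 4.2 Likelihoods and Sampling Paths

Record $(\alpha,x^+,\hat x_r)$ at each step. Given $x_t$, the law of $(\alpha,x^+)$ does not involve the network. Given $(\alpha,x^+)$, the output is Gaussian with covariance $(1-r)^2\beta I$ and the mean shown in Eq. 4. The path likelihood ratio between two networks is therefore a product of Gaussian ratios, one per step, as required by the clipped objective of MRFT. With the fair coin, $\beta\ge\min(\Lambda/5,s_r/2)$, so these ratios are nondegenerate whenever $r>0$.

**Corollary 2 (Law of the Sampling Path).** *Use the standard schedule and times $0<t_0<\dots<t_n<1$ with geometrically spaced levels $s_{t_i}$. Let $L=\log(s_{t_n}/s_{t_0})$ and $n\ge(2+a^2)L$. For every $\mu$, the laws $P$ and $\hat P$ of $(x_{t_n},\dots,x_{t_0})$ under the SDE and under RMS, both started from $p_{t_n}$, satisfy*

$$
\mathsf H(P,\hat P)\le C(1+a^2)^2d^2L^2\,n^{-3/2}.
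$$

## 5 Optimality

Two questions remain.

**Q1: Existing Transitions.** *Could a sharper analysis give MeanFlow-SDE the same order?* (Section 5.1)

**Q2: Arbitrary Samplers.** *Could another use of one evaluation do better than RMS?* (Section 5.2)

Throughout this section we fix $t\in(0,1)$ and the standard schedule. The proofs are in Appendix F.

### 5.1 Isotropic Gaussian Transitions

**Proposition 1.** *Let $d\ge2$ and $\mu=\mathcal N(0,\operatorname{diag}(1,2,\dots,2))$. There is $c>0$ such that, for all small $h$, all $x,m\in\mathbb R^d$ and all $\Sigma\ge0$,*

$$
W_2\big(\mathcal N(m,\Sigma I),K_x\big)\ge c\,h^{3/2}.
$$

The answer to **Q1** is therefore no, even with a learned mean and a learned scalar variance.

### 5.2 All One-Evaluation Samplers

A *one-evaluation sampler* draws a random seed, chooses $(z,r',t')\in\mathbb R^d\times[0,1)^2$, and receives $u(z,r',t')$. Equal times return $v$. It then outputs any measurable function of the seed and the response. Its rules may depend on $x_t$, $r$, $t$, the schedule, and the family of possible data laws.

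**Theorem 2 (The Exponents Are Optimal).** *Let $d\ge3$. There is a regular family $\mathcal D$ of data distributions with the following property. For each $\epsilon>0$ there are $c,h_0>0$ such that, for all $h\le h_0$ and every one-evaluation sampler started at $x_t=0$, its output law $\tilde K_0$ satisfies*

$$
W_1(\tilde K_0,K_0)\ge c\,h^{5/2+\epsilon},\qquad \mathsf H(\tilde K_0,K_0)\ge c\,h^{2+\epsilon}
$$

*for some $\mu\in\mathcal D$.*

Theorem 1(c) applies to $\mathcal D$. Hence the minimax exponents over this family are exactly $5/2$ in every $W_q$, $1\le q<\infty$, and $2$ in Hellinger distance. This answers **Q2**.

## 6 Conclusion

Dividing the noise at random around one MeanFlow evaluation raises the order of the transition from $3/2$ to the optimal $5/2$, with exact marginals and Gaussian likelihood ratios. The lower bound is for a fixed starting state and $d\ge3$. We do not claim that the factor $d^2$ is sharp. The effect of RMS on fine-tuning with learned fields and very long steps remains to be tested.

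## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- Anonymous. MRFT: MeanFlow reinforcement fine-tuning via tractable stochastic transitions. Submission to ICLR 2027, 2026.
- F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.
- D. J. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.
- J. Foster, G. dos Reis, C. Strange. High order splitting methods for SDEs satisfying a commutativity condition. *SIAM J. Numer. Anal.*, 2024.
- Z. Geng, M. Deng, X. Bai, J. Z. Kolter, K. He. Mean flows for one-step generative modeling. *NeurIPS*, 2025.
- S. Kandasamy, D. Nagaraj. The Poisson midpoint method for Langevin dynamics: Provably efficient discretization for diffusion models. *NeurIPS*, 2024.
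- T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.
- D. Kim et al. Consistency trajectory models: Learning probability flow ODE trajectory of diffusion. *ICLR*, 2024.
- M. Ledoux. On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI*, 2017.
- Z. Li, W. Zhang, B. Zhu. Flow-Map GRPO: Reinforcement learning for few-step flow-map generators via anchored stochastic composition. arXiv:2607.00535, 2026.
- J. Liu et al. Flow-GRPO: Training flow matching models via online RL. *NeurIPS*, 2025.
- S. McCallum et al. Strong stochastic flow maps. arXiv:2606.01086, 2026.
- D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
- Z. Pan et al. Itô maps for any-step SDEs. arXiv:2606.11156, 2026.
- R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
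- R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
- R. Srinivasan, D. Nagaraj. Poisson midpoint method for log concave sampling: Beyond the strong error lower bounds. arXiv:2506.07614, 2025.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- Y. Xu et al. Restart sampling for improving generative processes. *NeurIPS*, 2023.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- M. S. Zhang et al. Sublinear iterations can suffice even for DDPMs. arXiv:2511.04844, 2025.
- J. Zou et al. Precise: SDE-consistent stochastic sampling for RL post-training of flow-matching models. arXiv:2605.23522, 2026.

## Appendix Overview

**Appendix A** fixes notation and states the cited tools. **Appendix B** connects the SDE to RMS through marginal-preserving processes. **Appendix C** proves estimates along these processes. **Appendix D** bounds the first two derivatives of their laws. **Appendix E** proves Theorem 1 and its corollaries. **Appendix F** proves the lower bounds.

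## A Assumptions, Notation and Cited Tools

**Definition 1 (Regular Family).** A family of smooth fields $F:\mathbb R^d\times[0,\infty)\to\mathbb R^d$ is *regular* if, on each bounded range of levels, $\nabla F$ is bounded and $F$ and each of its partial derivatives have polynomial growth in $y$, with bounds common to the family. The fields need not come from data. A family of data laws is regular if its fields are.

If $\Lambda=0$, RMS and the SDE coincide, so assume $\Lambda>0$. Until Appendix E.2 we assume $M\le s_t/2$ and work in one of two cases.

- **Data case.** The law $\mu$ has compact support, the starting point is $y\sim\pi_{s_t}$, and $\kappa=\sqrt{dM/s_t}$. Constants do not depend on $\mu$, $d$ or the schedule.
- **Regular case.** The field belongs to a regular family, $y=x/(1-t)$ is fixed, and $\kappa=\sqrt M$. Constants may depend on the family, $d$, $x$, $\bar t$ and the schedule.

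In the data case, $F=(\mathbb E[X\mid y]-y)/(2\ell)$ has bounded gradient and derivatives of polynomial growth on compact ranges of positive levels. Thus, in both cases, the solutions below are smooth in parameters and in the Malliavin sense, with all moments finite. Compact support is used only for these qualitative facts.

Rescale $y\to y/\sqrt M$, $\ell\to\ell/M$ and $F\to\sqrt M F$. In the data case this just rescales $\mu$. We may then assume

$$
M=1,\qquad \Lambda\le1,\qquad s:=s_t\ge2 ,
$$

with $\kappa$ keeping its original value. For tensors, $|\cdot|$ is the Hilbert–Schmidt norm. Contracting two tensors along any set of index pairs gives a tensor of norm at most the product of their norms.

Let $D$ be the Malliavin derivative with respect to the driving Brownian motion, with Cameron–Martin space $\mathfrak H$, and let $D^*$ be its adjoint. Put $\|R\|_{k,q}=\sum_{j\le k}\|\,|D^jR|\,\|_{L^q}$, where the expectation includes $y$. We use three cited results.

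**(T1)** For Hilbert-valued integrands, $\|D^*R\|_{k,q}\le C_{k,q}\|R\|_{k+1,q}$ (Nualart, 2006, Proposition 1.5.7). The constant is independent of dimension, since all the spaces embed isometrically in a fixed separable Hilbert space. On adapted integrands, $D^*$ is the Itô integral.

**(T2)** If a weakly continuous curve $(\rho_e)_{e\in[0,1]}$ of laws with finite $q$-th moments solves $\partial_e\rho_e+\nabla\cdot(w_e\rho_e)=0$, then $W_q(\rho_0,\rho_1)\le\int_0^1\|w_e\|_{L^q(\rho_e)}\,\mathrm de$ (Ambrosio et al., 2008, Theorem 8.3.1).

**(T3)** The squared Hellinger distance between the laws of two finite sequences is at most an absolute constant times the expected sum, under the first law, of the squared Hellinger distances between their successive conditional laws (Foster, Han, Qian and Rakhlin, 2024, Lemma D.2).

## B A Marginal-Preserving Interpolation

Let $U=\min\{\theta:V_\theta=\alpha\}$, and condition on $U$. On $[0,2]$ define two clocks,

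$$
A^0_\theta=\min(\theta,U)+(\theta-U-1)_+,\qquad A^1_\theta=\min\big((\theta-U)_+,1\big).
$$

The first pauses on $[U,U+1]$, and the second runs only during that pause. Run the noise on the first clock, keeping the letters $V,N$ for $V_{A^0},N_{A^0}$. Write $\mathrm dN=\gamma\,\mathrm dB$, where $B$ is a Brownian motion and $\gamma^2=V'$.

Set $\chi=A^1-A^0$. Then $\chi_0=\chi_2=0$, $|\chi|\le1$, and $\chi$ has total variation $2$. For $\lambda\in[0,1]$, let $A=A^0+\lambda\chi$ and solve

$$
\mathrm dY_\theta=F(Y_\theta,\ell_\theta)\,\mathrm dA_\theta+\mathrm dN_\theta,\qquad \ell_\theta=s+V_\theta-A_\theta,\qquad Y_0=y. \tag{B.1}
$$

Here $\mathrm dA$ is a probability measure and $\ell_\theta\in[s/2,3s/2]$. Denote the endpoint $Y_2$ by $Y^\lambda$. Then $Y^0$ is the endpoint of Eq. 2, and $Y^1$ is the RMS output.

**Lemma 1.** *In the data case, $Y_\theta\sim\pi_{\ell_\theta}$ for all $\theta$, $\lambda$ and $U$.*

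*Proof.* We have $F\pi_\ell=\frac12\nabla\pi_\ell$ and $\partial_\ell\pi_\ell=\frac12\Delta\pi_\ell$. Hence

$$
\partial_\theta\pi_{\ell_\theta}=\tfrac12(V'-A')\Delta\pi_{\ell_\theta}=-A'\,\nabla\cdot(F\pi_{\ell_\theta})+\tfrac12V'\Delta\pi_{\ell_\theta}.
$$

This is the Fokker–Planck equation of Eq. B.1. Its probability solution is unique because the coefficients are Lipschitz in space. ∎

## C Estimates Along the Interpolation

### C.1 Moments of the field

Give $\Psi=\nabla^k\Delta^i\partial_\ell^jF$ the *weight* $1+k+2i+2j$. Write $\Psi_\theta=\Psi(Y_\theta,\ell_\theta)$ and $\mathcal E=\exp\int_0^2|\nabla F_\theta|\,\mathrm dA_\theta$.

**Lemma 2.** *If $\Psi$ has weight $n$, then $\|\Psi_\theta\|_{L^q}\le C_{n,q}\kappa^n$. Moreover, $\|\mathcal E\|_{L^q}\le C$ whenever $\kappa^2\le1/(4q)$.*

*Proof.* In the regular case, Grönwall's inequality bounds all moments of the process before rescaling. Rescaling multiplies a derivative of weight $n$ by $M^{n/2}$. Together with the boundedness of $\nabla F$, this gives both claims.

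In the data case, Lemma 1 lets us take $Y_\theta=X+\sqrt\ell\,\xi$ with $\ell\ge s/2$, and $\kappa^2=d/s$. If $\varphi$ is the standard Gaussian density, then

$$
\frac{\nabla^k\Delta^j\pi_\ell}{\pi_\ell}(Y_\theta)=\ell^{-(k+2j)/2}\,\mathbb E\Big[\frac{\nabla^k\Delta^j\varphi}{\varphi}(\xi)\,\Big|\,Y_\theta\Big]. \tag{C.1}
$$

The function $\Delta^j\varphi/\varphi$ is a universal polynomial of degree $j$ in $(|\xi|^2,d)$. Each further gradient multiplies by $-\xi$, replaces a factor $|\xi|^2$ by $2\xi$, or replaces a factor $\xi$ by $I$. Since $|I|=\sqrt d$, the tensor inside the expectation has norm at most $C(|\xi|+\sqrt d)^{k+2j}$. So Eq. C.1 has $L^q$ norm at most $C\kappa^{k+2j}$.

By the chain rule and the heat equation, $\Psi$ is a universal linear combination of contractions of products of the tensors in Eq. C.1, with orders $k+2j$ summing to $n$. A contraction within one factor is a Laplacian, so it is already of that form. Contractions between factors are bounded by products of norms. Hölder's inequality proves the first claim.

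Finally, $\nabla F=(\operatorname{Cov}(\xi\mid Y_\theta)-I)/(2\ell)$, so $|\nabla F_\theta|\le(\mathbb E[|\xi|^2\mid Y_\theta]+\sqrt d)/s$. Apply Jensen's inequality to $\mathrm dA$ and to the conditional expectation. For $qd/s\le1/4$ this gives

$$
\mathbb E\,\mathcal E^q\le e^{q\sqrt d/s}(1-2q/s)^{-d/2}\le e^{3qd/s}\le e .\qquad∎
$$

### C.2 Sobolev estimates and integration by parts

Write $R\preceq\eta$ if, for every $k$ and $q\ge2$, there are $C,c>0$ such that $\|R\|_{k,q}\le C\eta$ whenever $\kappa\le c$. The bound must be uniform in $\lambda$, $U$ and any time index. By the Leibniz rule and Hölder's inequality, these bounds multiply under products and contractions of two tensors. Each application below involves finitely many pairs $(k,q)$.

Let $J_\theta=\partial Y_2/\partial Y_\theta$ be the Jacobian of Eq. B.1 from time $\theta$ to the endpoint.

**Lemma 3.**

1. *If $\Psi$ has weight $n$, then $\Psi_\theta\preceq\kappa^n$.*
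2. *If $R_\theta\preceq\eta$ is adapted, then $\int_0^\theta R\,\mathrm dN\preceq\sqrt\Lambda\,\eta$, where one index of $R$ is contracted with $\mathrm dN$.*
3. *If $S_\theta=R_\theta+\int_0^\theta\nabla F\,S\,\mathrm dA$ and $R_\theta\preceq\eta$, then $S_\theta\preceq\eta$.*
4. *$J_\theta-I\preceq\kappa^2$ and $J_\theta^{-1}-I\preceq\kappa^2$.*

*Proof.* (1) View $D^jY_\theta$ as an operator from $\mathfrak H^{\otimes j}$ to $\mathbb R^d$. Operator norms multiply under Hilbert tensor products, so the chain rule gives

$$
|D^j\Psi_\theta|\le\sum_{\mathcal P}|\nabla^{|\mathcal P|}\Psi_\theta|\prod_{E\in\mathcal P}\|D^{|E|}Y_\theta\|_{\rm op}, \tag{C.2}
$$

where $\mathcal P$ ranges over partitions of $\{1,\dots,j\}$. Differentiate Eq. B.1 and use $\|DN_\theta\|_{\rm op}\le1$. Grönwall's inequality yields

$$
\|D^jY_\theta\|_{\rm op}\le\mathcal E\Big(1+\int_0^2\sum_{|\mathcal P|\ge2}|\nabla^{|\mathcal P|}F|\prod_{E\in\mathcal P}\|D^{|E|}Y\|_{\rm op}\,\mathrm dA\Big).
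$$

By induction on $j$ and Lemma 2, each fixed moment of these operator norms is bounded for small $\kappa$. Now apply Eq. C.2 and Lemma 2.

(2) This follows from (T1), Minkowski's inequality and $\int\gamma^2=\Lambda$.

(3) Grönwall's inequality gives $|S_\theta|\le|R_\theta|+\mathcal E\int_0^2|\nabla F||R|\,\mathrm dA$. The derivative $D^jS$ solves an equation of the same form. Its forcing consists of $D^jR$ and integrals of $D^i(\nabla F)\,D^{j-i}S$ with $i\ge1$. Induction on $j$ proves the claim.

(4) As a function of its terminal time, $J-I$ solves the equation in (3), started at $\theta$, with forcing $\int\nabla F\,\mathrm dA\preceq\kappa^2$. The transpose of $J^{-1}-I$ solves the same equation with $-\nabla F^{\mathsf T}$ in place of $\nabla F$. ∎

Below, $f\in C_c^\infty(\mathbb R^d)$, and $\mathbb E_y$ denotes expectation given the starting point.

**Lemma 4.** *Let $R\preceq\eta$ be a tensor of order $j\ge1$. There is a tensor $\mathcal IR\preceq\eta/\sqrt\Lambda$ of order $j-1$ such that, for all $f$,*

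$$
\mathbb E_y\langle\nabla^jf(Y^\lambda),R\rangle=\mathbb E_y\langle\nabla^{j-1}f(Y^\lambda),\mathcal IR\rangle .
$$

*Proof.* Set $\mathcal IR=D^*\big(\theta\mapsto\Lambda^{-1}\gamma_\theta J_\theta^{-1}R\big)$, with $J_\theta^{-1}$ acting on one index of $R$. Since $D_\theta Y^\lambda=\gamma_\theta J_\theta$ and $\int\gamma^2=\Lambda$, duality gives the identity. Also $J_\theta^{-1}R=R+(J_\theta^{-1}-I)R\preceq\eta$, so (T1) gives the bound. ∎

## D Derivatives of the Interpolated Law

### D.1 The second derivative

A dot denotes $\partial_\lambda$. Since $\dot\ell=-\chi$, differentiating Eq. B.1 gives

$$
\mathrm d\dot Y=(\nabla F\,\dot Y-\chi\,\partial_\ell F)\,\mathrm dA+F\,\mathrm d\chi .
$$

Put $G=\partial_\ell F+\frac12\Delta F$, whose terms have weight $3$. Itô's formula gives

$$
\mathrm dF_\theta=(\nabla F\,F-\partial_\ell F)\,\mathrm dA+\nabla F\,\mathrm dN+G\,\mathrm dV .
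$$

Therefore $Z_\theta=\dot Y_\theta-\chi_\theta F_\theta$ satisfies

$$
\mathrm dZ=\nabla F\,Z\,\mathrm dA-\chi\,(\nabla F\,\mathrm dN+G\,\mathrm dV),\qquad Z_0=0,\qquad Z_2=\dot Y^\lambda . \tag{D.1}
$$

**Lemma 5.** *There is $w^\lambda\preceq\sqrt\Lambda\,\kappa^4$ such that $\partial_\lambda^2\,\mathbb E_yf(Y^\lambda)=\mathbb E_y\langle\nabla f(Y^\lambda),w^\lambda\rangle$ for all $f$.*

*Proof.* Lemma 3 and Eq. D.1 give $Z\preceq\sqrt\Lambda\,\kappa^2$, and hence $\dot Y\preceq\kappa$. If $\Psi$ has weight $n$, it follows that

$$
\partial_\lambda\Psi_\theta=\nabla\Psi[\dot Y]-\chi\,\partial_\ell\Psi\preceq\kappa^{n+2}.
$$

Differentiating Eq. D.1 gives

$$
\mathrm d\dot Z=\nabla F\,\dot Z\,\mathrm dA+(\partial_\lambda\nabla F)Z\,\mathrm dA+\nabla F\,Z\,\mathrm d\chi-\chi\big((\partial_\lambda\nabla F)\,\mathrm dN+(\partial_\lambda G)\,\mathrm dV\big).
$$

Every term on the right after the first has integral $\preceq\sqrt\Lambda\,\kappa^4$. Thus $\dot Z\preceq\sqrt\Lambda\,\kappa^4$ by Lemma 3(3). Finally,

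$$
\partial_\lambda^2\,\mathbb E_yf(Y^\lambda)=\mathbb E_y\big[\langle\nabla f,\dot Z_2\rangle+\langle\nabla^2f,Z_2\otimes Z_2\rangle\big].
$$

Since $Z_2\otimes Z_2\preceq\Lambda\kappa^4$, we may take $w^\lambda=\dot Z_2+\mathcal I(Z_2\otimes Z_2)$. ∎

### D.2 Cancellation in the first derivative

This is the only step that uses Eq. 3.

**Lemma 6.** *After averaging over $U$, there is $\bar w\preceq\sqrt\Lambda\,\kappa^4$ such that $\partial_\lambda\mathbb E_yf(Y^\lambda)|_{\lambda=0}=\mathbb E_y\langle\nabla f(Y^0),\bar w\rangle$ for all $f$.*

*Proof.* At $\lambda=0$, both $Y$ and $Z$ are constant during the pause. Delete the pause. Then $Y$ solves Eq. 2 on $[0,1]$ independently of $U$, and $\chi_\theta=\mathbf 1_{\{U<\theta\}}-\theta$. Eq. D.1 is linear in $\chi$. The averaged derivative is therefore $\mathbb E_y\langle\nabla f(Y^0),\bar Z_1\rangle$, where $\bar Z$ solves Eq. D.1 with

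$$
\bar\chi_\theta=\mathbb P(U<\theta)-\theta .
$$

For $j=1,2$, integration by parts and Eq. 3 give

$$
\int_0^1\bar\chi\,\mathrm d(V^j)=\int_0^1V_\theta^j\,\mathrm d\theta-\mathbb E\alpha^j=0 . \tag{D.2}
$$

For $\Psi$ of weight $n$, Itô's formula and Lemma 3 give $\Psi_\theta-\Psi_0-\int_0^\theta\nabla\Psi\,\mathrm dN\preceq\kappa^{n+2}$. In particular, $\Psi_\theta-\Psi_0\preceq\kappa^{n+1}$. Let $P=\nabla F_0$ and $Q=\nabla^2F_0$, which depend only on $y$. Then

$$
G_\theta-G_0\preceq\kappa^4,\qquad \nabla F_\theta-P-Q[N_\theta]\preceq\kappa^4 .
$$

We also have $\nabla F\,\bar Z\preceq\sqrt\Lambda\,\kappa^4$, and $\int\bar\chi\,G_0\,\mathrm dV=0$ by Eq. D.2. Consequently

$$
\bar Z_1=R_1-\int_0^1S_\theta\,\mathrm dN_\theta,\qquad R_1\preceq\sqrt\Lambda\,\kappa^4,\qquad S_\theta=\bar\chi_\theta\big(P+Q[N_\theta]\big)\preceq\kappa^2 .
$$

By duality,

$$
\mathbb E_y\Big\langle\nabla f,\int S\,\mathrm dN\Big\rangle=\mathbb E_y\Big\langle\nabla^2f,\int SJ^{\mathsf T}\mathrm dV\Big\rangle=\mathbb E_y\Big\langle\nabla^2f,\int S\,\mathrm dV+R_2\Big\rangle,
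$$

where $R_2=\int S(J-I)^{\mathsf T}\mathrm dV\preceq\Lambda\kappa^4$.

Put $m_\theta=\int_\theta^1\bar\chi\,\mathrm dV$, so that $|m_\theta|\le\Lambda$. Fubini's theorem and Eq. D.2 give

$$
\int S\,\mathrm dV=Q\Big[\int m\,\mathrm dN\Big],\qquad \int m\,\mathrm dV=\int\bar\chi\,V\,\mathrm dV=0 .
$$

A second use of duality gives $\mathbb E_y\langle\nabla^2f,\int S\,\mathrm dV\rangle=\mathbb E_y\langle\nabla^3f,R_3\rangle$, where

$$
R_3=\int m\,QJ^{\mathsf T}\mathrm dV=\int m\,Q(J-I)^{\mathsf T}\mathrm dV\preceq\Lambda^2\kappa^5 .
$$

Here $J^{\mathsf T}$ acts on the last index of $Q$. By Lemma 4, $\bar w=R_1-\mathcal IR_2-\mathcal I\mathcal IR_3$ has the required properties. ∎

## E Proof of Theorem 1 and Its Corollaries

### E.1 From derivatives to distances

Given $y$, let $\rho_\lambda$ be the law of $Y^\lambda$ averaged over $U$. Let $\bar Y$ equal $Y^0$ with probability $1/2$, and otherwise equal $Y^\lambda$ for a uniform $\lambda$. Its law is $\bar\rho=\frac12\rho_0+\frac12\int_0^1\rho_\lambda\,\mathrm d\lambda$. For $g(\lambda)=\rho_\lambda(f)$, Taylor's formula gives

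$$
\begin{aligned}
\rho_1(f)&=g(0)+g'(0)+\int_0^1(1-\lambda)\,g''(\lambda)\,\mathrm d\lambda,\\
\bar\rho(f)&=g(0)+\tfrac14g'(0)+\tfrac14\int_0^1(1-\lambda)^2g''(\lambda)\,\mathrm d\lambda .
\end{aligned}
$$

By Lemmas 4–6, for $i=0,1$,

$$
\rho_i(f)-\bar\rho(f)=\mathbb E_y\langle\nabla f(\bar Y),\Xi_i\rangle=\mathbb E_y\big[f(\bar Y)\,\Theta_i\big]. \tag{E.1}
$$

On the two branches defining $\bar Y$, the vector $\Xi_i$ is $\bar w$ or $w^\lambda$ times a coefficient of modulus at most $2$. The scalar $\Theta_i$ is the same multiple of $\mathcal I\bar w$ or $\mathcal Iw^\lambda$. Hence $\|\Xi_i\|_{L^q}\le C_q\kappa^4$ for $\kappa\le c_q$, and $\|\Theta_i\|_{L^2}\le C\kappa^4$ for $\kappa\le c$.

For $W_q$ we use the linear interpolation argument of Peyre (2018) and Ledoux (2017). Let $w=\mathbb E_y[\Xi_i\mid\bar Y]$. By Eq. E.1, the curve $(1-e)\bar\rho+e\rho_i$ solves the continuity equation with flux $w\bar\rho$. The curve dominates $(1-e)\bar\rho$, so its velocity has $L^q$ norm at most $(1-e)^{1/q-1}\|w\|_{L^q(\bar\rho)}$. By (T2),

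$$
W_q(\rho_i,\bar\rho)\le q\,\big(\mathbb E_y|\Xi_i|^q\big)^{1/q}.
$$

Eq. E.1 also gives $\mathrm d\rho_i/\mathrm d\bar\rho=1+\mathbb E_y[\Theta_i\mid\bar Y]$. Since $|\sqrt{1+z}-1|\le|z|$ for $z\ge-1$, we obtain $\mathsf H(\rho_i,\bar\rho)^2\le\mathbb E_y\Theta_i^2$. The triangle inequality and averaging over $y$ now yield

$$
\|W_q(\rho_0,\rho_1)\|_{L^q}\le C_q\kappa^4,\qquad\|\mathsf H(\rho_0,\rho_1)\|_{L^2}\le C\kappa^4 . \tag{E.2}
$$

These bounds persist when $\kappa$ exceeds the thresholds. Indeed, $\mathsf H\le\sqrt2$. Also $Y^\lambda=y+N_2+\int F\,\mathrm dA$, so Lemma 2 gives $\|Y^1-Y^0\|_{L^q}\le C_q\kappa\le C_qc_q^{-3}\kappa^4$ for $\kappa>c_q$.

Returning to the variable $x$ multiplies $W_q$ by $(1-r)\sqrt M$ and leaves $\mathsf H$ unchanged. This proves (b) for compactly supported data, and (c) when $M\le s_t/2$.

### E.2 The remaining cases

We now return to unscaled levels.

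**Part (c) near time zero.** If $M>s_t/2$, then $t^2/2<M\le Cth$. Hence $t\le Ch$ and $M\le Ch^2$. Since $\alpha+\beta=\Lambda$, we can couple RMS and the SDE to have the same total noise $N_1$. Both paths stay within $O(\sqrt M)$ of $y$ in every $L^q$, at nonnegative levels within $M$ of $s_t$. Both endpoints therefore equal $y+N_1+MF(y,s_t)+O_{L^q}(M^{3/2})$. Their distance is $O(h^3)$.

**Part (a) for compactly supported data.** The first noise maps $\pi_{s_t}$ to $\pi_{s_t+\alpha}$. By the calculation in Lemma 1, the flow maps this to $\pi_{s_r-\beta}$, where $s_r-\beta>0$. The second noise maps that law to $\pi_{s_r}$. No restriction on $M$ is needed.

**Arbitrary data.** For any $\mu$, Jensen's inequality gives

$$
4\ell\,|F(y,\ell)|^2\le\mathbb E\big[|\xi|^2\mid X+\sqrt\ell\,\xi=y\big]\le2\log\frac{(2\pi\ell)^{-d/2}}{\pi_\ell(y)}\le C_\mu(1+|y|^2),
$$

locally uniformly in $\ell>0$. Thus $F$ is smooth with linear growth, and both the flow and Eq. 2 have global solutions for every continuous noise path.

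Let $\mu_n$ be $\mu$ conditioned on the ball of radius $n$. The smoothed densities converge pointwise and in $L^1$, and the fields converge locally in $C^1$. The solutions therefore converge for every starting point and noise path, so both kernels converge weakly. Part (a) passes to the limit. So does (b), by Fatou's lemma and the joint lower semicontinuity of $W_q$ and $\mathsf H$ under weak convergence. This proves Theorem 1. ∎

### E.3 The corollaries

*Proof of Corollary 1.* Choose $q>\max(2,2/\epsilon)$. For each cell, select optimal $W_q$ couplings of $K_x$ and $\hat K_x$ measurably in $x$ (Villani, 2009, Corollary 5.22). Draw $\hat x_r$ from this coupling conditionally on $(x_t,x_r)$. For large $n$, Eq. 5 gives $\|x_r-\hat x_r\|_{L^q}\le Ch^{5/2}$. The probability that some cell has error above $h^{5/2-\epsilon}$ is then $O(n^{1-q\epsilon})$. This is summable, and the Borel–Cantelli lemma applies. ∎

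*Proof of Corollary 2.* Each step has $M/s_t\le(1+a^2/2)L/n\le1/2$. By (T3) and Eq. 5, $\mathsf H(P,\hat P)^2\le Cn\,d^4\big((1+a^2)L/n\big)^4$. ∎

## F Proofs of the Lower Bounds

Here $V_\theta=\Lambda\theta$, $\ell_\theta=s_t-(M-\Lambda)\theta$, and $\Lambda\asymp M\asymp h$. We work in the variable $y$, which changes Wasserstein distances by a bounded factor.

### F.1 Proof of Proposition 1

A data coordinate of variance $c_i$ has $F_i=-y_i/(2(c_i+\ell))$. By Eq. 2, its conditional variance after the step is

$$
\Lambda\int_0^1\exp\Big(-\int_\theta^1\frac{M\,\mathrm d\theta'}{c_i+\ell_{\theta'}}\Big)\mathrm d\theta=\Lambda\Big(1-\frac{M}{2(c_i+s_t)}+O(M^2)\Big).
$$

The standard deviations for $c_1=1$ and $c_2=2$ thus differ by at least $c\sqrt\Lambda\,M$. For an isotropic Gaussian they are equal. The standard deviation of a coordinate is $1$-Lipschitz in $W_2$, which proves the claim. ∎

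### F.2 Proof of Theorem 2

We hide a small plane wave of random direction in the data. To second order in its amplitude, one query cannot detect the fourth angular harmonic of that direction. The SDE kernel depends on this harmonic at order $M^2$.

**Step 1: The family.** For $|b-e_3|\le1/4$, apply Gram–Schmidt to $(b,e_1,e_2)$ to obtain $(b/|b|,k_1,k_2)$. Set

$$
k=k(b,\psi)=k_1\cos\psi+k_2\sin\psi .
$$

Then $k$ is smooth, $k\perp b$, and $\zeta:=k\cdot e_1=\zeta_0(b)\cos\psi$ with $\zeta_0>0$. Let $\mathcal D$ consist of the laws

$$
\mu(\mathrm dy)\propto e^{2b\cdot y-\nu|y|^2/2}\big(1+\varrho\cos(k\cdot y+\phi)\big)\,\mathrm dy,\qquad 0<\nu\le1,\quad|\varrho|\le\varrho_0,
$$

where $\psi,\phi$ are angles and $\varrho_0\le1/2$ is fixed in Step 2. Gaussian convolution and $k\perp b$ give

$$
F(y,\ell)=\frac{b-\nu y/2}{1+\nu\ell}+\frac12\nabla\log\Big(1+\varrho\,e^{-\ell/(2+2\nu\ell)}\cos\Big(\frac{k\cdot y}{1+\nu\ell}+\phi\Big)\Big).
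$$

Thus $\mathcal D$ is regular. The field extends smoothly to $\nu=0$, where

$$
F=b+k\,f(k\cdot y+\phi,\ell),\qquad f(w,\ell)=\tfrac12\partial_w\log\big(1+\varrho\,e^{-\ell/2}\cos w\big).
$$

We have $|f|\le|\varrho|$, and every derivative of $f$ in $(w,\varrho)$ is $O(e^{-\ell/2})$.

Draw $b,\psi,\phi$ independently. The angles are uniform, and $b$ has a fixed smooth density compactly supported inside its ball. Let $Y$ and $\tilde Y$ be the outputs of the SDE and of the sampler, both started at $0$. Define

$$
T_\nu(\varrho)=\mathbb E\Big[\cos(4\psi)\cos\frac{e_1\cdot Y}{\sqrt\Lambda}\Big],\qquad
\tilde T_\nu(\varrho)=\mathbb E\Big[\cos(4\psi)\cos\frac{e_1\cdot\tilde Y}{\sqrt\Lambda}\Big].
$$

**Step 2: The sampler.** We claim that, with constants independent of the sampler and of $h$,

$$
\sup_{|\varrho|\le\varrho_0}|\tilde T_0^{(j)}|\le C_j\ \text{ for all }j,\qquad \tilde T_0''(0)=0,\qquad \lim_{\nu\to0}\tilde T_\nu(\varrho)=\tilde T_0(\varrho). \tag{F.1}
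$$

Condition on the seed. The response is equivalent to the average $R$ of $F$, with respect to the level, along the flow line from some $(z,\ell_1)$ to some level $\ell_2$. Hence $\cos(e_1\cdot\tilde Y/\sqrt\Lambda)=g(R)$ for a measurable $g$ with $|g|\le1$. The angle $\phi'=\phi+k\cdot z$ is uniform and independent of $(b,\psi)$. At $\nu=0$,

$$
R=b+\delta(\phi',\varrho)\,k(b,\psi),
$$

where $\delta$ is the average of $f$ along the solution of $\mathrm dw/\mathrm d\ell=-f(w,\ell)$ with $w(\ell_1)=\phi'$. In particular, $\delta$ does not depend on $(b,\psi)$, and $|\delta|\le|\varrho|$. Since $e^{-\ell/2}$ is integrable, Grönwall's inequality bounds all $\varrho$-derivatives of $w$, and hence of $\delta$, uniformly in $\ell_1,\ell_2,\phi'$.

Choose $\varrho_0$ so that $\varrho_0\|\nabla_bk\|_{\rm op}\le1/2$. For fixed $|\delta|\le\varrho_0$ and $\psi$, the map $b\mapsto b+\delta k(b,\psi)$ is a diffeomorphism of the ball onto its image. Changing variables gives

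$$
\Gamma(\delta):=\mathbb E_{b,\psi}\big[\cos(4\psi)\,g(b+\delta k)\big]=\int g(x)\,m(x,\delta)\,\mathrm dx,
$$

where $m$ is smooth, has bounded support, and does not depend on $g$. So every derivative of $\Gamma$ is bounded independently of $g$.

For smooth $g$ and $j\le3$, the expression $\nabla^jg(b)[k,\dots,k]$ is a trigonometric polynomial of degree at most $3$ in $\psi$. Hence $\Gamma^{(j)}(0)=0$. It follows that $\partial_\delta^jm(\cdot,0)=0$, so the same conclusion holds for measurable $g$. Since $\tilde T_0(\varrho)$ is the average of $\Gamma(\delta(\phi',\varrho))$ over $\phi'$ and the seed, the first two claims in Eq. F.1 follow.

For the third, fix the seed, $\psi$ and $\phi'$. As $\nu\to0$, the map $b\mapsto R$ converges in $C^1$ to the diffeomorphism above. The density of $R$ therefore converges pointwise, and in $L^1$ by Scheffé's lemma. Dominated convergence completes the proof of Eq. F.1.

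**Step 3: The SDE.** Continuity of Eq. 2 in $\nu$ gives $T_\nu(\varrho)\to T_0(\varrho)$. At $\nu=0$, put $n_\theta=k\cdot N_\theta$. Then

$$
Y=Mb+N_1+kQ_1,\qquad Q_\theta=M\int_0^\theta f(\phi+n_{\theta'}+Q_{\theta'},\ell_{\theta'})\,\mathrm d\theta' .
$$

Every $\varrho$-derivative of $Q$ is $O(M)$, uniformly in the noise. As $M/\sqrt\Lambda$ is bounded, $|T_0^{(j)}|\le C_j$ for all $j$.

Write $c_\theta=e^{-\ell_\theta/2}$. We have

$$
f(w,\ell_\theta)=-\tfrac12\varrho\,c_\theta\sin w+\tfrac14\varrho^2c_\theta^2\sin2w+O(\varrho^3).
$$

Expand $Q_1=\varrho Q^{(1)}+\varrho^2Q^{(2)}+O(\varrho^3)$. With double integrals taken over $0<\theta'<\theta<1$,

$$
\begin{aligned}
Q^{(1)}&=-\frac M2\int_0^1c_\theta\sin(\phi+n_\theta),\\
Q^{(2)}&=\frac{M^2}4\iint c_\theta c_{\theta'}\cos(\phi+n_\theta)\sin(\phi+n_{\theta'})+\frac M4\int_0^1c_\theta^2\sin(2\phi+2n_\theta).
\end{aligned}
$$

Averaging over $\phi$ gives

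$$
\mathbb E_\phi(Q^{(1)})^2=\frac{M^2}4\iint c_\theta c_{\theta'}\cos(n_\theta-n_{\theta'}),\qquad
\mathbb E_\phi Q^{(2)}=-\frac{M^2}8\iint c_\theta c_{\theta'}\sin(n_\theta-n_{\theta'}).
$$

Set $\omega=\zeta/\sqrt\Lambda$ and $\varsigma=\Lambda(\theta-\theta')$. The coefficient of $\varrho^2$ in $e^{i\omega Q_1}$ is $i\omega Q^{(2)}-\frac12\omega^2(Q^{(1)})^2$. The Gaussian characteristic function gives

$$
\mathbb E_N\,e^{ie_1\cdot N_1/\sqrt\Lambda}\,e^{\pm i(n_\theta-n_{\theta'})}=e^{-1/2-\varsigma/2\mp\omega\varsigma}.
$$

Therefore, given $(b,\psi)$, the coefficient of $\varrho^2$ in $\mathbb E\cos(e_1\cdot Y/\sqrt\Lambda)$ is

$$
-\frac{M^2}{8\sqrt e}\cos\Big(\frac{M\,b\cdot e_1}{\sqrt\Lambda}\Big)\iint c_\theta c_{\theta'}e^{-\varsigma/2}\big[\omega^2\cosh(\omega\varsigma)-\omega\sinh(\omega\varsigma)\big].
$$

Only the bracket depends on $\psi$, and it equals

$$
\frac{\zeta^2(1-\varsigma)}{\Lambda}+\frac12\zeta^4(\theta-\theta')^2+O(\Lambda).
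$$

The first term is orthogonal to $\cos4\psi$. We have $\mathbb E[\cos4\psi\cos^4\psi]=1/16$ and $\iint(\theta-\theta')^2=1/12$. It follows that

$$
T_0''(0)=-\frac{e^{-1/2-s_t}}{1536}\,\mathbb E[\zeta_0(b)^4]\,M^2+O(M^3). \tag{F.2}
$$

**Step 4: Extracting the gap.** Let $\mathcal G=T_0-\tilde T_0$. By Eqs. F.1 and F.2, $|\mathcal G''(0)|\ge cM^2$ for small $M$, and $|\mathcal G^{(j)}|\le C_j$ for every $j$.

Fix $j\ge3$ and $0<\eta\le\varrho_0$. On $[-\eta,\eta]$, the Taylor polynomial of $\mathcal G$ of degree $j-1$ is bounded by $\sup|\mathcal G|+C_j\eta^j$. Equivalence of norms on polynomials of that degree gives

$$
cM^2\le|\mathcal G''(0)|\le C_j'\,\eta^{-2}\big(\sup|\mathcal G|+\eta^j\big).
$$

Take $\eta=M^{\epsilon/2}$ and choose $j$ with $(j-2)\epsilon>4$. For small $M$ we obtain $|\mathcal G(\varrho)|\ge c'M^{2+\epsilon}$ for some $\varrho$. The constants do not depend on the sampler.

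By the convergence in Steps 2 and 3, half of this gap persists for some $\nu>0$. Since $|\cos4\psi|\le1$, some choice of $(b,\psi,\phi)$ then gives a law in $\mathcal D$ with

$$
\Big|\mathbb E\cos\frac{e_1\cdot Y}{\sqrt\Lambda}-\mathbb E\cos\frac{e_1\cdot\tilde Y}{\sqrt\Lambda}\Big|\ge\frac{c'}2M^{2+\epsilon}.
$$

The test function is bounded by $1$ and is $\Lambda^{-1/2}$-Lipschitz. Hence $\mathsf H\ge c\,h^{2+\epsilon}$ and $W_1\ge c\,h^{5/2+\epsilon}$, which proves Theorem 2. ∎
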